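# A Gap Theorem for Continuous Near-Optimal Steering and Rigidity of the Bilateral Minimal Time Function

Claude

*Autonomous unpublished manuscript*

We consider a locally Lipschitz differential inclusion in $\mathbb R^n$ with compact convex values which is small-time locally controllable, in both directions of time, at every point near a given point $\alpha$. We prove that if Petrov's condition fails at $\alpha$, then every continuous rule for joining the pairs of points near $\alpha$ by trajectories is, in the worst case, slower than the minimal time by a factor of at least $2^{1/(4n+2)}$. Under Petrov's condition, the factor can be taken arbitrarily close to $1$. For the same class of systems, we show that Petrov's condition holds whenever the optimal trajectories between points near $\alpha$ are unique, or the epigraph of the bilateral minimal time function is $\varphi_0$-convex near every pair of distinct points close to $\alpha$. For Brockett's integrator, the infimum of the possible factors is $\sqrt2$.

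*Keywords:* Bilateral minimal time function, nonlinear control system, Petrov condition, motion planning, $\varphi$-convexity, Borsuk–Ulam theorem

## 1. Introduction

Let $F$ be a locally Lipschitz multifunction on $\mathbb R^n$ whose values are nonempty, compact and convex subsets of $\mathbb R^n$. These hypotheses are in force throughout. A *trajectory* of $F$ of duration $\tau$ is an absolutely continuous solution of

$$\dot x(s)\in F(x(s))\quad\text{a.e. } s\in[0,\tau]. \tag{1}$$

The *bilateral minimal time function* assigns to a pair $(a,b)$ the infimum $T(a,b)\in[0,+\infty]$ of the durations of the trajectories going from $a$ to $b$. It was introduced by Clarke and Nour [8], and its regularity and subdifferentials were studied in [6, 18, 19, 20].

Two controllability assumptions appear in this theory. The first is *Petrov's condition* at $\alpha$, namely $0\in\operatorname{int}F(\alpha)$, which is equivalent to the Lipschitz continuity of $T$ near $(\alpha,\alpha)$. The second is that $F$ and $-F$ are *small-time locally controllable* (STLC) *near* $\alpha$. This means that, for every $\beta$ in a neighborhood of $\alpha$, both $T(x,\beta)$ and $T(\beta,x)$ tend to $0$ as $x\to\beta$. It is equivalent to the continuity of $T$ near $(\alpha,\alpha)$; see [19].

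A recurring aim has been to keep the second order regularity of minimal time functions while passing from the first assumption to the second. For linear systems with a fixed convex target, Cannarsa and Sinestrari [5] proved semiconvexity under Petrov's condition. Colombo, Marigonda and Wolenski [10] then showed that continuity is enough for the epigraph to be $\varphi$-convex, that is, to have positive reach locally. In the bilateral setting, Nour proved semiconvexity for linear systems under Petrov's condition at one endpoint [19], and later obtained the following result.

**Theorem 1.1 ([20, Theorem 1.2]).** *Let $F(x)=Ax+U$, with $U$ compact and convex, and let $0<T(\alpha,\beta)<+\infty$. If $F$ and $-F$ are STLC near $\alpha$ or near $\beta$, then the epigraph of $T$ is $\varphi_0$-convex near $(\alpha,\beta)$.*

An extension to nonlinear systems was given by Chamoun and Nour [6].

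In the linear case, however, the two assumptions coincide. Indeed, STLC near $\alpha$ gives $0\in F(x)$ for $x$ near $\alpha$. If Petrov's condition fails, take $p\ne0$ with $\max_{v\in F(\alpha)}\langle p,v\rangle=0$. The affine function $\max_{v\in F(x)}\langle p,v\rangle=\langle p,A(x-\alpha)\rangle$ is nonnegative near $\alpha$, so it vanishes identically. Then $\langle p,\cdot\rangle$ cannot increase along trajectories, which contradicts STLC.

For nonlinear systems the two assumptions are very different, since every bracket generating driftless system with symmetric controls is STLC everywhere. This raises the question of whether some nonlinear system can have, near the diagonal, a continuous non-Lipschitz function $T$ with the regularity of Theorem 1.1. We prove that none can. The reason is a quantitative obstruction to steering a system in a way which is both continuous and nearly time-optimal.

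For $\lambda\ge1$, a *$\lambda$-planner near $\alpha$* is a continuous map

$$\Gamma:V\times V\longrightarrow C([0,1];\mathbb R^n),$$

where $V$ is a neighborhood of $\alpha$, such that each $\Gamma(a,b)$ is a nondecreasing reparametrization of a trajectory from $a$ to $b$ of duration at most $\lambda T(a,b)$. Continuity refers to the uniform norm. The velocities and the durations need not depend continuously on $(a,b)$. We set

$$\Lambda(\alpha):=\inf\{\lambda\ge1:\text{ there is a $\lambda$-planner near }\alpha\}\in[1,+\infty].$$

Our main result says that this number avoids an interval which depends only on the dimension.

**Theorem 1.2.** *Assume that $F$ and $-F$ are STLC near $\alpha$.*

(a) *If $0\in\operatorname{int}F(\alpha)$, then $\Lambda(\alpha)=1$.*

(b) *If $0\notin\operatorname{int}F(\alpha)$, then $\Lambda(\alpha)\ge 2^{1/(4n+2)}$.*

The same method answers the question above, and also applies to the uniqueness of optimal trajectories. We regard these as curves on $[0,1]$ by rescaling time linearly.

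**Theorem 1.3.** *Assume that $F$ and $-F$ are STLC near $\alpha$, and that one of the following conditions holds in some neighborhood $V$ of $\alpha$:*

(i) *The epigraph of $T$ is $\varphi_0$-convex near every $(a,b)\in V\times V$ with $a\neq b$. The constant $\varphi_0$ may depend on $(a,b)$ in any way.*

(ii) *For all $a,b\in V$, the set of optimal trajectories from $a$ to $b$ is contractible in the uniform topology. This includes the case where it is a singleton.*

*Then $0\in\operatorname{int}F(\alpha)$, and $T$ is Lipschitz near $(\alpha,\alpha)$. In case* (i)*, $T$ is moreover semiconvex near every pair of distinct points sufficiently close to $\alpha$.*

Thus, whatever further hypotheses are placed on $F$, a theorem which yields (i) from STLC near $\alpha$ can only concern systems satisfying Petrov's condition. The unilateral function behaves differently, as the double integrator shows (Remark 5.2). For systems without drift we obtain the following.

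**Corollary 1.4.** *Let $d$ be the Carnot–Carathéodory distance defined by locally Lipschitz vector fields $X_1,\dots,X_m$ on $\mathbb R^n$ and a norm on the controls. Assume that $d$ induces the Euclidean topology near $\alpha$ and that $X_1(\alpha),\dots,X_m(\alpha)$ do not span $\mathbb R^n$. Then every neighborhood of $\alpha$ contains two points joined by more than one shortest curve. Moreover, if a continuous family of horizontal curves joins all the pairs $(a,b)$ near $(\alpha,\alpha)$ with lengths at most $\lambda d(a,b)$, then $\lambda\ge2^{1/(4n+2)}$.*

Let us compare these statements with the closest results known to us. Brockett [3] found a topological obstruction to stabilization by continuous static feedback. For bracket generating driftless systems, it disappears if the feedback may depend on time [11]. It also disappears for open-loop steering, since continuous local planners exist; see Dominy and Rabitz [13] and Boarotto and Lerario [2, Proposition 2]. Theorem 1.2 shows that an obstruction remains in both settings once the time spent is taken into account (see Remark 5.4). We know of no earlier bound of this kind.

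In smooth sub-Riemannian geometry, the accumulation of the cut locus at the base point is a familiar phenomenon; see [1] and the introduction of [24]. Our results need neither smoothness nor constant rank, and they make no assumption on abnormal minimizers. Theorems 1.2 and 1.3 do not need symmetry of $F$ either.

The proof rests on a halving principle. Suppose that all displacements of length $2h$ can be performed in time $2t$. Given a $\lambda$-planner, we show that all displacements of length almost $h$ can be performed in time $\lambda^{2n+1}t$. To do so, we build a sphere of approximate trajectories on which the antipodal map exchanges the two halves of each curve, and we apply a theorem of Borsuk–Ulam type. Iterating gives a Hölder estimate for $T$ whose exponent tends to $1$ with $\lambda$. On the other hand, the exponent cannot exceed $1/2$ where Petrov's condition fails.

The halving principle was suggested by Busemann's study of displacement functions on tori without conjugate points [4], and by Newman's theorem on periodic maps with small orbits [17]. In our setting translations are not symmetries of the system, and the Lipschitz continuity of $F$ takes the place of invariance.

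The paper is organized as follows. Section 2 contains notations and preliminary results. The halving principle and the Hölder estimate are established in Section 3. The results stated above are proved in Section 4. In Section 5 we compute $\Lambda$ for Brockett's integrator and discuss the hypotheses.

## 2. Preliminaries

We first fix our notations and state the results that we quote. We then introduce the approximate trajectories used in the proofs.

### 2.1. General notations

The Euclidean norm is $|\cdot|$. The open and closed balls of center $x$ and radius $\rho$ are $B(x;\rho)$ and $\bar B(x;\rho)$, and $S^k$ is the unit sphere of $\mathbb R^{k+1}$. The distance from $y$ to a set $E$ is $\operatorname{dist}(y,E)$. We write $\mathcal C:=C([0,1];\mathbb R^n)$, with the uniform norm $\|\cdot\|$, and we identify points of $\mathbb R^n$ with constant curves.

### 2.2. Nonsmooth and set-valued analysis

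We refer to [7] for the proximal normal cone $N_E^P$ and for tangent cones. A closed set $E\subset\mathbb R^m$ is *$\varphi_0$-convex near* $\bar y\in E$ if there are $\varphi_0\geq0$ and a neighborhood $W$ of $\bar y$ such that

$$\langle\nu,y'-y\rangle\le\varphi_0|\nu|\,|y'-y|^2\quad\text{for all } y,y'\in E\cap W \text{ and } \nu\in N^P_E(y).$$

We say that the epigraph of $T$ is $\varphi_0$-convex near $z$ if this holds at $\bar y=(z,T(z))$. The definition used in [20] implies this one. A Lipschitz function whose epigraph has this property is locally semiconvex [9].

A set which is $\varphi_0$-convex near $\bar y$ is prox-regular at $\bar y$. We use two standard consequences; see [22, Theorem 1.3] and [7, Chapter 2].

- The nearest point projection onto $E$ is single-valued and continuous near $\bar y$.
- The contingent cone and the Clarke tangent cone to $E$ at $\bar y$ coincide. Hence every $w$ in the contingent cone satisfies

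$$\limsup_{y\to\bar y,\ s\downarrow0}\frac{\operatorname{dist}(y+sw,E)-\operatorname{dist}(y,E)}{s}\le0. \tag{2}$$

We also need two selection theorems.

- (Michael [16].) A lower semicontinuous multifunction from a metric space to a Banach space, with nonempty closed convex values, has a continuous selection.
- (Górniewicz, Granas and Kryszewski [14].) Let $\Phi$ be an upper semicontinuous multifunction from a compact convex subset of $\mathbb R^m$ to a Banach space, with nonempty compact contractible values. Then, for every $\varepsilon>0$, there is a continuous function with the same domain whose graph lies in the $\varepsilon$-neighborhood of the graph of $\Phi$.

### 2.3. Control theory

From now until the end of Section 4, $F$ and $-F$ are STLC near $\alpha$, say at each point of $\bar B(\alpha;\rho_0)$. Then $0\in F(\beta)$ at each such point $\beta$. Otherwise some linear function would increase strictly along all trajectories near $\beta$, contradicting STLC.

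We replace $F$ by its composition with the projection onto $\bar B(\alpha;\rho_0)$. This does not change the trajectories of small duration starting near $\alpha$. Since $T(a,b)\to0$ as $(a,b)\to(\alpha,\alpha)$, it changes neither $T$, nor the optimal trajectories, nor the $\lambda$-planners, sufficiently near $(\alpha,\alpha)$. We may therefore assume that, for some $L,M\ge1$,

$$F\text{ is $L$-Lipschitz on }\mathbb R^n,\qquad 0\in F(x)\subset\bar B(0;M)\ \text{ for all }x. \tag{3}$$

Then $T$ is lower semicontinuous, and the infimum defining it is attained when finite. We put $\Omega:=B(\alpha;\rho_0)$. By STLC, the triangle inequality and the connectedness of $\Omega$, the function $T$ is finite and continuous on $\Omega\times\Omega$.

For $t\ge0$, let $\mathcal S(t)\subset\mathcal C$ be the set of absolutely continuous solutions of $\dot x\in tF(x)$. These are the trajectories of duration $t$, rescaled to $[0,1]$. For $y\in\mathcal C$, we define

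$$G_t(y):=\{x\in\mathcal C\text{ absolutely continuous}:\ \dot x(s)\in tF(y(s))\text{ a.e.}\},$$

$$\delta_t(y):=\operatorname{dist}(y,G_t(y)).$$

The set $G_t(y)$ is nonempty, closed, convex and invariant under the addition of constants. In particular, the *defect* $\delta_t(y)$ vanishes exactly when $y\in\mathcal S(t)$.

**Lemma 2.1.** *Let $y,y'\in\mathcal C$, $v\in\mathbb R^n$ and $0\le t\le t'$. Then:*

(a) $\delta_{t'}(y)\le\delta_t(y)\le\delta_{t'}(y)+M(t'-t)$.

(b) *The Hausdorff distance between $G_t(y)$ and $G_t(y')$ is at most $Lt\|y-y'\|$. Consequently,*
$$|\delta_t(y)-\delta_t(y')|\le(1+Lt)\|y-y'\|\quad\text{and}\quad\delta_t(y+v)\le\delta_t(y)+Lt|v|.$$

(c) $\|y-y(0)\|\le Mt+2\delta_t(y)$.

(d) *If $0<\theta<1$, $y_1(s):=y(\theta s)$ and $y_2(s):=y(\theta+(1-\theta)s)$, then*
$$\max\{\delta_{\theta t}(y_1),\delta_{(1-\theta)t}(y_2)\}\le\delta_t(y)\le2\delta_{\theta t}(y_1)+2\delta_{(1-\theta)t}(y_2).$$

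(e) *If $y$ is absolutely continuous, then $\delta_t(y)\le\int_0^1\operatorname{dist}\big(\dot y(s),tF(y(s))\big)\,ds$.*

**Proof.** By (3) and convexity, $tF\subset t'F$. This gives the first inequality in (a). For the second one, for the first assertion of (b) and for (e), we project the derivative of the given curve onto the required velocity set and integrate from the same initial point. The rest of (b) follows, using the invariance of $G_t$ under the addition of constants. Assertion (c) holds because the elements of $G_t(y)$ are $Mt$-Lipschitz.

The first inequality in (d) is obtained by restriction. For the second, take $x_1\in G_{\theta t}(y_1)$ and $x_2\in G_{(1-\theta)t}(y_2)$. Add to $x_2$ the constant $x_1(1)-x_2(0)$, whose norm is at most $\|x_1-y_1\|+\|x_2-y_2\|$. Concatenating the two curves then gives an element of $G_t(y)$. $\square$

The factor $t$ in the last estimate of (b) is what makes the errors in Section 3 summable.

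The next lemma corrects approximate trajectories in a continuous way. Its proof is the usual iteration for multivalued contractions with convex values; compare Ricceri [23].

**Lemma 2.2.** *If $Lt\le1/4$, then there is a continuous map $R_t:\mathcal C\to\mathcal S(t)$ such that $\|R_t(y)-y\|\le4\delta_t(y)$ for all $y\in\mathcal C$.*

**Proof.** On the open set $\{\delta_t>0\}$, the multifunction

$$y\longmapsto\operatorname{cl}\{x\in G_t(y):\|x-y\|<2\delta_t(y)\}$$

has nonempty closed convex values, and it is lower semicontinuous by Lemma 2.1(b). Let $g$ be a continuous selection, and put $g(y):=y$ where $\delta_t(y)=0$. Since $\|g(y)-y\|\le2\delta_t(y)$, the map $g$ is continuous on $\mathcal C$. As $g(y)\in G_t(y)$, Lemma 2.1(b) gives

$$\delta_t(g(y))\le Lt\|g(y)-y\|\le\tfrac12\delta_t(y).$$

The iterates of $g$ therefore converge locally uniformly, and their limit has the required properties. $\square$

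**Definition 2.3.** Let $Q\subset\Omega$ be a closed ball centered at $\alpha$. We say that $F$ has *approximate $\lambda$-planners on $Q$* if, for every $\varepsilon>0$, there is a continuous map $\Gamma:Q\times Q\to\mathcal C$ such that, for all $a,b\in Q$,

$$|\Gamma(a,b)(0)-a|\le\varepsilon,\qquad|\Gamma(a,b)(1)-b|\le\varepsilon,\qquad\delta_{\lambda T(a,b)}(\Gamma(a,b))\le\varepsilon.$$

**Lemma 2.4.** *If $F$ has approximate $\lambda$-planners on $Q$, then for every $\varepsilon>0$ there is a continuous map $\Gamma:Q\times Q\to\mathcal C$ such that*

$$\Gamma(a,b)(0)=a,\quad\Gamma(a,b)(1)=b,\quad\Gamma(a,a)\equiv a,\quad\delta_{\lambda T(a,b)}(\Gamma(a,b))\le\varepsilon. \tag{4}$$

**Proof.** Let $\Gamma_0$ satisfy Definition 2.3 with error $\eta$. Adding to each curve the affine function which corrects its endpoints, we get a map $\Gamma_1$ with $\|\Gamma_1-\Gamma_0\|\le\eta$. Lemma 2.1(c) with $t=0$ gives $\|\Gamma_1(a,a)-a\|\le4\eta$. The map

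$$\Gamma(a,b):=\Gamma_1(a,b)-\Gamma_1(a,a)+a$$

satisfies the three equalities in (4) and is within $5\eta$ of $\Gamma_0$. Since $T$ is bounded on $Q\times Q$, Lemma 2.1(b) gives the inequality in (4) for $\eta$ small. $\square$

We end this section with a version of Birkhoff's curve shortening homotopy.

**Lemma 2.5.** *Let $\Gamma$ satisfy* (4)*, and let $\tau\geq0$. For $x\in\mathcal S(\tau)$ with values in $Q$, put $x^0:=x$ and, for $0<\theta\le1$,*

$$x^\theta(s):=\begin{cases}\Gamma(x(0),x(\theta))(s/\theta),&0\le s\le\theta,\\ x(s),&\theta\le s\le1.\end{cases}$$

*Then $(x,\theta)\mapsto x^\theta$ is continuous, $x^\theta$ has the same endpoints as $x$, $x^1=\Gamma(x(0),x(1))$, and $\delta_{\lambda\tau}(x^\theta)\le2\varepsilon$.*

**Proof.** Continuity is clear for $\theta>0$. At $\theta=0$ it follows from the uniform continuity of $\Gamma$ and from $\Gamma(a,a)\equiv a$. Since $T(x(0),x(\theta))\le\theta\tau$, the first piece of $x^\theta$, rescaled to $[0,1]$, satisfies $\delta_{\theta\lambda\tau}\le\varepsilon$. The second piece satisfies $\delta_{(1-\theta)\lambda\tau}=0$. We conclude by Lemma 2.1(d). $\square$

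## 3. A Hölder estimate

In this section we prove the following theorem, on which Theorems 1.2(b) and 1.3 rest.

**Theorem 3.1.** *Assume that $F$ and $-F$ are STLC near $\alpha$, and that $F$ has approximate $\lambda$-planners on a closed ball centered at $\alpha$, where $1\le\lambda<2^{1/(2n+1)}$. Then $T$ is Hölder continuous near $(\alpha,\alpha)$ with exponent*

$$\gamma:=1-(2n+1)\log_2\lambda .$$

*If moreover $\lambda<2^{1/(4n+2)}$, then $0\in\operatorname{int}F(\alpha)$.*

We need two lemmas. The first is a parametrized Borsuk–Ulam theorem. Much more general results of this type are known [12], and we include the short proof of the case we use.

**Lemma 3.2.** *Let $D\subset\mathbb R^m$ be compact and convex, let $q_0\in\operatorname{int}D$, and let $\Psi:D\times S^m\to\mathbb R^m$ be continuous. Put*

$$\Psi_\pm(q,\omega):=\tfrac12\big(\Psi(q,\omega)\pm\Psi(q,-\omega)\big).$$

*Assume that the segment from $q$ to $\Psi_+(q,\omega)$ does not contain $q_0$, for any $q\in\operatorname{bdry}D$ and $\omega\in S^m$. Then $\Psi$ takes the value $q_0$.*

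**Proof.** Consider the maps $D\times S^m\to\mathbb R^m\times\mathbb R^m$ whose first component is even in $\omega$ and whose second component is odd in $\omega$. They are the sections of a vector bundle of rank $2m$ over $D\times\mathbb{RP}^m$. Two such sections are

$$\sigma_0:=\big(q-q_0,(\omega_1,\dots,\omega_m)\big)\quad\text{and}\quad\sigma_1:=(\Psi_+-q_0,\Psi_-).$$

By assumption, the linear homotopy between them has no zero over $\operatorname{bdry}D$. Its zeros therefore stay in a compact subset of the $2m$-dimensional manifold $\operatorname{int}D\times\mathbb{RP}^m$. It follows that $\sigma_0$ and $\sigma_1$ have the same intersection number modulo $2$ with the zero section; see [15, Chapter 5].

The section $\sigma_0$ has exactly one zero on $D\times\mathbb{RP}^m$, and this zero is transversal. Hence $\sigma_1$ has a zero, and at this zero $\Psi=\Psi_++\Psi_-=q_0$. $\square$

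The second lemma is the halving principle. For positive $r,h,t$, we denote by $P(r,h,t)$ the statement

$$T(a,b)\le t\quad\text{whenever}\quad|a-\alpha|\le r\ \text{ and }\ |b-a|\le h.$$

**Lemma 3.3.** *There is a constant $K$, depending only on $n$, $L$ and $M$, with the following property. Assume that $F$ has approximate $\lambda$-planners on $Q=\bar B(\alpha;\rho)$, with $1\le\lambda\le2$. If $r\le\rho$ and $Kt<\min\{1,r\}$, then*

$$P(r,2h,2t)\ \Longrightarrow\ P\big(r-Kt,\ (1-Kt)h,\ \lambda^{2n+1}t\big).$$

**Proof.** In this proof, $O(\xi)$ denotes a quantity whose norm is at most $C\xi$, where $C$ depends only on $n$, $L$ and $M$. In particular, $C$ does not depend on $K$. We will impose finitely many lower bounds on $K$ in terms of these constants.

The first bound is $K\ge2^{2n+4}L$. It ensures that $t\le1$ and that the times

$$t_k:=\lambda^{k+1}t,\qquad 0\le k\le2n,$$

satisfy $2Lt_k\le1/4$. Assume $P(r,2h,2t)$. Since speeds are bounded by $M$, we have $h\le Mt$. Fix a map $\Gamma$ satisfying (4) with $\varepsilon=th$, and put

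$$D:=\bar B\big(\alpha;r-\tfrac12Kt\big)\times\bar B\big(0;(1-\tfrac12Kt)h\big).$$

The points of $D$ are written $q=(c,v)$. We will evaluate $\Gamma$ only at pairs of points of the form $c+O(t)$. For $K$ large, such points lie in $\bar B(\alpha;r)\subset Q$.

*Step 1: The two halves of a curve.* Given $v$ and a curve $Z\in\mathcal C$ with $Z(1)=Z(0)+2v$, we define

$$Z^+(s):=Z\big(\tfrac s2\big),\qquad Z^-(s):=Z\big(\tfrac{1+s}2\big)-v.$$

These curves satisfy the symmetric relations

$$Z^+(1)=Z^-(0)+v,\qquad Z^-(1)=Z^+(0)+v. \tag{5}$$

Conversely, each pair of curves satisfying (5) comes from exactly one such $Z$. By Lemma 2.1(b) and (d), for $|v|\le h$ and $\tau\ge0$ we have

$$\delta_\tau(Z^\pm)\le\delta_{2\tau}(Z)+L\tau h,\qquad\delta_{2\tau}(Z)\le2\delta_\tau(Z^+)+2\delta_\tau(Z^-)+2L\tau h. \tag{6}$$

*Step 2: Spheres of curves.* We claim that for $k=0,\dots,2n$ there is a continuous map $Y_k:D\times S^k\to\mathcal C$ such that

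$$Y_k(q,\omega)(1)=Y_k(q,-\omega)(0)+v, \tag{7}$$

$$\|Y_k(q,\omega)-c\|=O(t),\qquad\delta_{t_k}(Y_k(q,\omega))=O(th). \tag{8}$$

Put $Z_*(q):=\Gamma(c,c+2v)$. Since $T(c,c+2v)\le2t$, we have $\delta_{2t_0}(Z_*(q))\le th$. By (5), (6) and Lemma 2.1(c), the claim holds for $k=0$ with $Y_0(q,\pm1):=Z_*(q)^\pm$.

Suppose now that $Y_k$ is given, with $k<2n$. By (7), applied to $\omega$ and to $-\omega$, there is a curve $Z=Z(q,\omega)$ with $Z(1)=Z(0)+2v$ such that

$$Z^+=Y_k(q,\omega),\qquad Z^-=Y_k(q,-\omega).$$

By (6) and (8), $\delta_{2t_k}(Z)=O(th)$. Hence the trajectory $x:=R_{2t_k}(Z)\in\mathcal S(2t_k)$ satisfies

$$\|x-Z\|=O(th),\qquad\|x-c\|=O(t),\qquad x(1)-x(0)=2v+O(th).$$

We deform $Z$ into $Z_*(q)$ by running through the following three homotopies in succession, each with $\theta\in[0,1]$.

1. The curves $(1-\theta)Z+\theta x$ lead from $Z$ to $x$. They satisfy $\delta_{2t_k}=O(th)$, by Lemma 2.1(b).

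2. The curves $x^\theta$ of Lemma 2.5 lead from $x$ to $\Gamma(x(0),x(1))$. They satisfy $\delta_{2t_{k+1}}\le2th$.

3. The curves $\Gamma(a_\theta,b_\theta)$, where
$$(a_\theta,b_\theta):=(1-\theta)(x(0),x(1))+\theta(c,c+2v),$$
lead from $\Gamma(x(0),x(1))$ to $Z_*(q)$. For $K$ large, we have $|a_\theta-\alpha|\le r$ and
$$|b_\theta-a_\theta|\le2h-Kth+O(th)\le2h.$$
Thus $T(a_\theta,b_\theta)\le2t$ by $P(r,2h,2t)$, and these curves satisfy $\delta_{2t_0}\le th$.

Each curve $y$ of the resulting homotopy satisfies

$$y(0)=c+O(t),\qquad y(1)-y(0)=2v+O(th),\qquad\delta_{2t_{k+1}}(y)=O(th).$$

We replace it by the curve $s\mapsto y(s)+s\big(2v-y(1)+y(0)\big)$. This moves it by $O(th)$, and leaves $Z$ and $Z_*(q)$ unchanged. Using Lemma 2.1(b) and (c), we obtain curves $H_\theta=H_\theta(q,\omega)$, continuous in $(\theta,q,\omega)\in[0,1]\times D\times S^k$, such that

$$H_0=Z(q,\omega),\qquad H_1=Z_*(q),\qquad H_\theta(1)=H_\theta(0)+2v,$$

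$$\|H_\theta-c\|=O(t),\qquad\delta_{2t_{k+1}}(H_\theta)=O(th).$$

We define $Y_{k+1}$ on the two hemispheres of $S^{k+1}$ by

$$Y_{k+1}\Big(q,\pm\big(\sqrt{1-\theta^2}\,\omega,\ \theta\big)\Big):=H_\theta(q,\omega)^\pm,\qquad\omega\in S^k,\ \theta\in[0,1].$$

This is well defined at the poles, because $H_1$ does not depend on $\omega$. At a point $(\omega,0)$ of the equator, the two definitions give $Z(q,\omega)^+$ and $Z(q,-\omega)^-$, and both are equal to $Y_k(q,\omega)$. So $Y_{k+1}$ is continuous. It satisfies (7) by (5), and (8) by (6). The claim is proved.

*Step 3: Conclusion.* Put $X(q,\omega):=R_{t_{2n}}(Y_{2n}(q,\omega))\in\mathcal S(\lambda^{2n+1}t)$, and define $\Psi:D\times S^{2n}\to\mathbb R^{2n}$ by

$$\Psi(q,\omega):=\big(X(q,\omega)(0),\ X(q,\omega)(1)-X(q,\omega)(0)\big).$$

By (7), the displacements of the curves $Y_{2n}(q,\omega)$ and $Y_{2n}(q,-\omega)$ add up to exactly $2v$. Since $\|X-Y_{2n}\|=O(th)$, it follows that

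$$\Psi_+(q,\omega)=\big(c+O(t),\ v+O(th)\big). \tag{9}$$

Let $q_0=(a,w)$ with $|a-\alpha|\le r-Kt$ and $|w|\le(1-Kt)h$. Then $q_0\in\operatorname{int}D$, and every $(c,v)\in\operatorname{bdry}D$ satisfies $|c-a|\ge Kt/2$ or $|v-w|\ge Kth/2$. For $K$ large, (9) therefore gives the hypothesis of Lemma 3.2. Hence some curve $X(q,\omega)$ goes from $a$ to $a+w$, and so $T(a,a+w)\le\lambda^{2n+1}t$. $\square$

**Proof of Theorem 3.1.** Let $Q=\bar B(\alpha;\rho)\subset\Omega$ be a ball on which $F$ has approximate $\lambda$-planners. Put $\tau_j:=2^{-j\gamma}\tau_0$, where $\tau_0>0$ is so small that

$$K\sum_{j\ge0}\tau_j\le\min\{1,\rho\}.$$

Since $T$ is continuous on $\Omega\times\Omega$ and vanishes on the diagonal, there is $h_0>0$ such that $P(\rho,h_0,\tau_0)$ holds. Define

$$r_0:=\rho,\qquad r_{j+1}:=r_j-\tfrac12K\tau_j,\qquad h_{j+1}:=\tfrac12\big(1-\tfrac12K\tau_j\big)h_j.$$

Then $r_j\ge\rho/2$ and $h_j\ge2^{-j-1}h_0$ for all $j$. Note that $\lambda^{2n+1}\tau_j/2=\tau_{j+1}$. Applying Lemma 3.3 with $(r,h,t)=(r_j,h_j/2,\tau_j/2)$, we obtain $P(r_j,h_j,\tau_j)$ for every $j$ by induction.

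Let $|a-\alpha|\le\rho/2$ and $0<|b-a|\le h_0/2$. Choose $j\ge0$ with $2^{-j-2}h_0<|b-a|\le2^{-j-1}h_0$. Then

$$T(a,b)\le\tau_j\le\tau_0\left(\frac{4|b-a|}{h_0}\right)^{\gamma}. \tag{10}$$

Together with the triangle inequality, this proves the Hölder continuity of $T$ near $(\alpha,\alpha)$.

Suppose now that $0\notin\operatorname{int}F(\alpha)$. Choose a unit vector $p$ with $\langle p,v\rangle\le0$ for all $v\in F(\alpha)$. Along every trajectory starting at $\alpha$, we have

$$\langle p,\dot x(s)\rangle\le L|x(s)-\alpha|\le LMs.$$

Integrating gives $T(\alpha,\alpha+hp)\ge\sqrt{2h/(LM)}$ for all $h>0$. By (10), this forces $\gamma\le1/2$, that is, $\lambda\ge2^{1/(4n+2)}$. $\square$

## 4. Proofs of the main results

It remains to produce approximate planners from each of the hypotheses in Section 1. In this section, the constants in $O(\varepsilon)$ are independent of $\varepsilon$ and of the pair $(a,b)$.

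**Lemma 4.1.** *If there is a $\lambda$-planner near $\alpha$, then $F$ has approximate $\lambda$-planners on a closed ball centered at $\alpha$.*

**Proof.** Let $\Gamma$ be the planner. Take $Q$ so small that the curves $\Gamma(a,b)$, for $a,b\in Q$, lie in a compact subset of $\Omega$. These curves form a compact, hence equicontinuous, family. Given $\varepsilon>0$, we can therefore choose $N$, independent of $(a,b)$, such that the points $a_j:=\Gamma(a,b)(j/N)$ satisfy $T(a_j,a_{j+1})\le\varepsilon$ for $0\le j<N$. Put

$$\ell_j:=T(a_j,a_{j+1})+\frac\varepsilon N,\qquad\ell:=\sum_{j=0}^{N-1}\ell_j.$$

The points $a_j$ lie, in order, on a trajectory of duration at most $\lambda T(a,b)$. Hence $\ell\le\lambda T(a,b)+\varepsilon$.

Divide $[0,1]$ into consecutive intervals of lengths $\ell_j/\ell$. Let $y$ be the curve which goes affinely from $a_j$ to $a_{j+1}$ on the $j$-th interval. It joins $a$ to $b$ and depends continuously on $(a,b)$. If we use rescaled optimal trajectories on the same intervals instead, we obtain a curve $x\in\mathcal S(\ell)$ with $\|x-y\|\le2M\varepsilon$. No continuous dependence of $x$ is needed. By Lemma 2.1(a) and (b), $\delta_{\lambda T(a,b)}(y)=O(\varepsilon)$. $\square$

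**Lemma 4.2.** *Under condition* (ii) *of Theorem 1.3, $F$ has approximate $1$-planners on a closed ball centered at $\alpha$.*

**Proof.** For $a,b$ in a small closed ball $Q$ centered at $\alpha$, put

$$\Phi(a,b):=\{x\in\mathcal S(T(a,b)):x(0)=a,\ x(1)=b\}.$$

By the continuity of $T$, Lemma 2.1 and the Arzelà–Ascoli theorem, $\Phi$ has compact graph. It is thus upper semicontinuous, with nonempty compact contractible values. Given $\varepsilon>0$, the approximation theorem of Section 2.2 provides a continuous map $\Gamma$ such that each $\Gamma(a,b)$ is within $\varepsilon$ of some $x\in\Phi(a',b')$, where $|(a',b')-(a,b)|\le\varepsilon$.

The endpoints of $\Gamma(a,b)$ are within $2\varepsilon$ of $a$ and $b$. By Lemma 2.1(a) and (b),

$$\delta_{T(a,b)}(\Gamma(a,b))\le M|T(a,b)-T(a',b')|+O(\varepsilon).$$

The right-hand side tends to $0$ with $\varepsilon$, uniformly on $Q\times Q$. $\square$

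If the optimal trajectories are unique, then $\Phi$ is itself a $1$-planner and the approximation theorem is not needed.

For condition (i) we use a projected Euler scheme on the epigraph. Related approximations of viable trajectories on such sets appear in Plaskacz [21].

**Lemma 4.3.** *Under condition* (i) *of Theorem 1.3, $F$ has approximate $1$-planners on a closed ball centered at $\alpha$.*

**Proof.** Let $E$ be the epigraph of $T$, let $\pi$ be the nearest point projection onto $E$, and write $\hat z:=(z,T(z))$. Choose $Q'=\bar B(\alpha;\rho')\subset\Omega$ such that (i) holds for all pairs of distinct points of $Q'$. Then choose $Q=\bar B(\alpha;\rho)$ so small that $\bar T:=\max_{Q\times Q}T$ satisfies

$$\rho+(M+1)\bar T\le\rho'. \tag{11}$$

Fix $0<\varepsilon<1$, and consider the compact set $\mathcal K:=\{z\in Q'\times Q':T(z)\ge\varepsilon\}$, which is nonempty for $\varepsilon$ small.

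*Step 1: A single step of the scheme.* Let $z=(x,b)\in\mathcal K$, and let $\xi$ be an optimal trajectory from $x$ to $b$, in its original time parametrization. Then $T(\xi(s),b)=T(z)-s$. Let $v_z$ be a cluster point of $(\xi(s)-x)/s$ as $s\downarrow0$. We have $v_z\in F(x)$, and $w_z:=(v_z,0,-1)$ belongs to the contingent cone to $E$ at $\hat z$.

By Section 2.2, there is $\eta_z\in(0,\varepsilon/L)$ such that $\pi$ is single-valued and continuous on $B(\hat z;2\eta_z)$ and

$$\operatorname{dist}(y+sw_z,E)\le\operatorname{dist}(y,E)+\varepsilon s\quad\text{for }y\in B(\hat z;2\eta_z),\ 0\le s\le\eta_z. \tag{12}$$

Cover $\mathcal K$ by finitely many of the relatively open sets $\{z\in\mathcal K:|\hat z-\hat z^i|<\eta_{z^i}\}$, with $z^i\in\mathcal K$. Let $(\psi_i)$ be a subordinate continuous partition of unity, and put

$$k(z):=\sum_i\psi_i(z)v_{z^i},\qquad \bar s:=\frac{\min_i\eta_{z^i}}{M+1}.$$

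For $z=(x,b)\in\mathcal K$ we have $|k(z)|\le M$, and the convexity of $F(x)$ gives $\operatorname{dist}(k(z),F(x))\le\varepsilon$.

Let $0\le s\le\bar s$. Starting from $\hat z$, add the vectors $s\psi_i(z)w_{z^i}$ one at a time. All the points obtained lie in $B(\hat z^i;2\eta_{z^i})$ for each $i$ with $\psi_i(z)>0$. So (12) gives

$$\operatorname{dist}\big(\hat z+s(k(z),0,-1),E\big)\le\varepsilon s.$$

Let $J_s(z)\in\mathbb R^{2n}$ consist of the first $2n$ coordinates of $\pi\big(\hat z+s(k(z),0,-1)\big)$. The map $J$ is continuous on $[0,\bar s]\times\mathcal K$, it satisfies $J_0(z)=z$, and

$$|J_s(z)-z-s(k(z),0)|\le\varepsilon s,\qquad T(J_s(z))\le T(z)-(1-\varepsilon)s. \tag{13}$$

*Step 2: Iteration.* Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,2\varepsilon]$ and equal to $1$ on $[3\varepsilon,\infty)$. Fix an integer $N\ge\max\{\bar T/\bar s,1/\varepsilon\}$. Given $(a,b)\in Q\times Q$, put $\tau:=T(a,b)$ and

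$$z_0:=(a,b),\qquad s_j:=\chi(T(z_j))\frac\tau N,\qquad z_{j+1}:=J_{s_j}(z_j)\quad(0\le j<N),$$

with the convention that $z_{j+1}=z_j$ if $T(z_j)<\varepsilon$. By (11) and (13), all the points $z_j=(x_j,b_j)$ belong to $Q'\times Q'$. They depend continuously on $(a,b)$. Let $\Gamma(a,b)$ be the polygonal curve which takes the value $x_j$ at time $j/N$. It starts at $a$.

By (13), $T(z_j)$ is nonincreasing in $j$. If $T(z_j)\le3\varepsilon$ for some $j$, then $T(z_N)\le3\varepsilon$. Otherwise all the $s_j$ are equal to $\tau/N$, and $T(z_N)\le\varepsilon\tau$. In both cases,

$$|x_N-b|\le|x_N-b_N|+|b_N-b|\le MT(z_N)+\varepsilon\tau=O(\varepsilon).$$

Finally, on the $j$-th interval the derivative of $\Gamma(a,b)$ is within $2\varepsilon\tau$ of the set $Ns_jF(x_j)\subset\tau F(x_j)$. On the same interval, the curve stays within $(M+1)\bar T/N$ of $x_j$. Lemma 2.1(e) now gives $\delta_\tau(\Gamma(a,b))=O(\varepsilon)$. $\square$

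**Proof of Theorem 1.2.** Part (b) follows from Lemma 4.1 and Theorem 3.1.

For (a), let $g$ be the Minkowski gauge of $F(\alpha)$, and let $0<\eta<1$. Since $0\in\operatorname{int}F(\alpha)$, a comparison of support functions shows that

$$(1-\eta)F(\alpha)\subset F(x)\subset(1+\eta)F(\alpha)$$

for all $x$ in some ball centered at $\alpha$. For $a,b$ close to $\alpha$, the optimal trajectories from $a$ to $b$ stay in this ball, so $g(b-a)\le(1+\eta)T(a,b)$. The segment from $a$ to $b$ can be traveled in time $g(b-a)/(1-\eta)$. Segments therefore form a $\frac{1+\eta}{1-\eta}$-planner near $\alpha$, and we let $\eta\to0$. $\square$

**Proof of Theorem 1.3.** By Lemma 4.3 in case (i), and by Lemma 4.2 in case (ii), Theorem 3.1 applies with $\lambda=1$. It gives Petrov's condition and the Lipschitz continuity of $T$ near $(\alpha,\alpha)$. The last assertion follows because a Lipschitz function with locally $\varphi_0$-convex epigraph is locally semiconvex. $\square$

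**Proof of Corollary 1.4.** Let $U$ be the closed unit ball of the norm on the controls, and put $F(x):=\{\sum_iu_iX_i(x):u\in U\}$. Then $T=d$, the multifunction $F=-F$ is STLC near $\alpha$, and $F(\alpha)$ has empty interior. The optimal trajectories are the shortest curves parametrized by arc length. A horizontal curve of length $\ell$ is a reparametrization of a trajectory of duration $\ell$. The two assertions thus follow from Theorem 1.3(ii) and Theorem 1.2(b), respectively. $\square$

## 5. An example and some remarks

*Brockett's integrator* is the system on $\mathbb C\times\mathbb R$ given by

$$\dot\xi=u,\qquad\dot z=\tfrac12\operatorname{Im}(\bar\xi u),\qquad|u|\le1.$$

Its function $T$ is the sub-Riemannian distance of the Heisenberg group. We use the following classical facts [1]. The system is invariant under left translations. The dilation $(\xi,z)\mapsto(\tau\xi,\tau^2z)$ multiplies durations by $\tau$. Along a trajectory for which $\xi$ is a closed curve, the increment of $z$ is the signed area enclosed by $\xi$. The optimal controls on $[0,1]$ from the origin to the sphere $\Sigma:=\{T(0,\cdot)=1\}$ are

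$$u_{\kappa,\phi}(s)=e^{i(\phi+\kappa s)},\qquad|\kappa|\le2\pi,\quad\phi\in\mathbb R/2\pi\mathbb Z.$$

Their endpoints parametrize $\Sigma$ bijectively, except that the circles $\kappa=\pm2\pi$ are collapsed to the poles $(0,\pm1/(4\pi))$.

**Proposition 5.1.** *For Brockett's integrator, $\Lambda(\alpha)=\sqrt2$ at every point $\alpha$.*

**Proof.** By invariance, we may take $\alpha=0$.

*Lower bound.* Suppose that there is a $\lambda$-planner near $0$ with $\lambda<\sqrt2$. We localize as in Section 2.3. By Lemmas 4.1 and 2.4, there is a ball $Q$ on which maps $\Gamma$ satisfying (4) exist for every $\varepsilon>0$.

Fix a small $t>0$, and let $x_\phi\in\mathcal S(t)$ be the curve starting at $0$ with $\dot\xi=tu_{2\pi,\phi}$. It ends at $p:=(0,t^2/(4\pi))$. Let $x_\phi^\theta$ be the curves given by Lemma 2.5, and let $m(\phi,\theta)\in\mathbb C$ be the first component of $x_\phi^\theta(1/2)$. The loop $m(\phi,0)=ite^{i\phi}/\pi$ winds once around $0$, while $m(\cdot,1)$ is constant. Hence $m$ has a zero.

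We let $\varepsilon\to0$ and use Lemma 2.2 and compactness. This gives a curve $(\xi,z)\in\mathcal S(\lambda t)$ from $0$ to $p$ with $\xi(1/2)=0$. The curve $\xi$ consists of two closed curves, each of length at most $\lambda t/2$. By the isoperimetric inequality,

$$\frac{t^2}{4\pi}\le2\cdot\frac{(\lambda t/2)^2}{4\pi}.$$

This contradicts $\lambda<\sqrt2$.

*Upper bound.* A control $u\in L^1([0,1];\mathbb C)$ generates a reparametrization of a trajectory of duration $\|u\|_{L^1}$, and this curve depends continuously on $u$. For $\theta\in[0,1]$, put

$$w_{\theta,\phi}(s):=\sqrt{1-\theta}\,e^{i(\phi+2\pi s)}+\sqrt{2\theta}\,e^{4\pi is}.$$

The corresponding planar curve is closed and encloses the signed area $\frac{1-\theta}{4\pi}+\frac{2\theta}{8\pi}=\frac1{4\pi}$. So $w_{\theta,\phi}$ steers $0$ to the upper pole. Moreover, $w_{0,\phi}=u_{2\pi,\phi}$, the control $w_{1,\phi}$ does not depend on $\phi$, and

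$$\|w_{\theta,\phi}\|_{L^1}\le\|w_{\theta,\phi}\|_{L^2}=\sqrt{1+\theta}\le\sqrt2.$$

Fix a small $\eta>0$. To the point $b\in\Sigma$ with parameters $(\kappa,\phi)$, $\kappa\ge0$, we assign a control as follows.

- If $\kappa\le2\pi-2\eta$, we take $u_{\kappa,\phi}$.
- If $2\pi-2\eta\le\kappa\le2\pi-\eta$, we take $u_{\kappa',\phi}$, where $\kappa'$ increases affinely from $2\pi-2\eta$ to $2\pi$.
- If $\kappa\ge2\pi-\eta$, we take $w_{\theta,\phi}$, where $\theta$ increases affinely from $0$ to $1$.

We proceed symmetrically for $\kappa\le0$. This control depends continuously on $b\in\Sigma$ and has $L^1$ norm at most $\sqrt2$. Its endpoint $b'$ tends to $b$ as $\eta\to0$, uniformly in $b$.

Write $(b')^{-1}b=(\xi,z)$ in the group. We continue from $b'$ to $b$ by a planar segment of displacement $\xi$, followed by a circle of signed area $z$ with initial direction $1$. This correction depends continuously on $b$, and its length $|\xi|+\sqrt{4\pi|z|}$ tends uniformly to $0$ with $\eta$.

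We have thus joined $0$ to the points of $\Sigma$ by a continuous family of curves of length at most $\sqrt2+o(1)$. Dilations and left translations extend this family to all pairs of distinct points. It extends continuously to the diagonal by constant curves. Hence $\Lambda(0)\le\sqrt2$. $\square$

**Remark 5.2.** In Theorem 1.3(ii), STLC near $\alpha$ cannot be replaced by STLC at $\alpha$. For the double integrator $\dot x_1=x_2$, $|\dot x_2|\le1$, both $F$ and $-F$ are STLC at the origin, and any two points are joined by a unique optimal trajectory. Yet Petrov's condition fails.

The same example shows that our theorems have no unilateral counterpart. The optimal trajectory to the origin depends continuously on the initial point, and the epigraph of $T(\cdot,0)$ is $\varphi$-convex by [10].

**Remark 5.3.** In Theorems 1.2(b) and 1.3(ii), the Lipschitz continuity of $F$ cannot be replaced by Hölder continuity of any exponent $\sigma\in(0,1)$. On $\mathbb R$, take $F(x)=[-|x|^\sigma,|x|^\sigma]$. Then $T(a,b)=|\psi(b)-\psi(a)|$, where $\psi(x)=\operatorname{sgn}(x)|x|^{1-\sigma}/(1-\sigma)$. The optimal trajectories are unique and form a $1$-planner, although $F(0)=\{0\}$.

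**Remark 5.4.** Theorem 1.2 applies to feedback laws, including time-varying and dynamic ones. Assume that $F$ and $-F$ are STLC near $\alpha$. Suppose that a law depending on the target $b$ produces closed-loop trajectories $x(s;a,b)$ which are continuous in $(s,a,b)$, for $a,b$ near $\alpha$. Suppose also that they reach $b$ by time $\lambda T(a,b)$ and then remain there. The curves $s\mapsto x(s\lambda T(a,b);a,b)$ form a $\lambda$-planner. Hence $\lambda\ge2^{1/(4n+2)}$ unless Petrov's condition holds at $\alpha$.

**Remark 5.5.** Let $\lambda_n$ be the infimum of $\Lambda(\alpha)$ over all the systems in $\mathbb R^n$ covered by Theorem 1.2(b). Taking the product of Brockett's integrator with the system $\dot y\in[-1,1]^{n-3}$, we obtain

$$2^{1/(4n+2)}\le\lambda_n\le\sqrt2\qquad(n\ge3).$$

We have not determined $\lambda_n$, and we do not know whether it stays bounded away from $1$ as $n\to\infty$.
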